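# Semi-supervised localization at the parametric rate in unknown environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study semi-supervised regression in which the predictor is a fingerprint of a wave field, such as a vector of received signal strengths, and the response is the location at which it was recorded. Manifold methods guarantee a mean squared error of order $n^{-2/(2+d)}$ from $n$ labels. We show that the Helmholtz equation allows much more. For every dimension $d\ge3$ and every rational fingerprint with more than $d$ independent components, the minimax risk over nondegenerate environments is of order $\sigma^2/n$, up to a term that decays rapidly with the number of unlabeled points. The environment, the venue and the sampling density are all unknown. For Rayleigh fading in a box of surface area $S$, we also determine the sample complexity up to logarithms. A constant number of labels and $S\,\mathrm{polylog}(S)$ exact unlabeled fingerprints suffice, whereas every method fails with $cS/\log S$ samples, even if all are labeled.

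## 1 Introduction

A basic question about semi-supervised learning is how many labels a large unlabeled sample can replace. Under the manifold assumption the known answer is modest. Bickel and Li (2007) and Lafferty and Wasserman (2007) showed that labeled data alone give the asymptotic minimax rate. Moscovich, Jaffe and Nadler (2017) proved a finite-sample result: with enough unlabeled points, geodesic nearest neighbor regression of a Lipschitz function has mean squared error $O(n^{-2/(2+d)})$ for every number $n$ of labels. Later work treats smoother functions (Sanz-Alonso and Yang, 2020; Rosa and Rousseau, 2024). In these results the unlabeled data reveal the domain of the regression function, and the function itself must still be learned from labels.

The application that motivated Moscovich et al. is indoor localization, where labels require a site survey and unlabeled fingerprints are nearly free. This problem is now widely studied as *channel charting* (Studer et al., 2018; Ferrand et al., 2023). Existing methods use a dissimilarity that is expected to track physical distance, or side information such as a floor plan or trajectories (Peterfreund et al., 2022; Stahlke et al., 2022; Xing et al., 2026). We know of no bound on the number of independent unlabeled fingerprints needed to recover the true geometry of an unknown multipath environment.

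In this paper we give such a bound, and a nearly matching lower bound. The link between the unlabeled data and the regression function comes from physics: whatever the walls and scatterers are, the channel solves the Helmholtz equation in the air between them. We prove three results.

- The set of fingerprints of a generic field locally determines their locations up to a rigid motion, exactly when the fingerprint has more than $d$ independent components (Theorem 1).
- The recovery is global and stable from a finite, perturbed sample. The labels need only fix the rigid motion, and the minimax risk becomes $\sigma^2/n$ (Theorem 2).
- Under Rayleigh fading the required sample size is, up to logarithms, the surface area of the venue in units of the wavelength. This is so whether all the samples are labeled or only $3(d+1)$ of them (Theorem 3).

Thus, after twelve labels in three dimensions, an unlabeled fingerprint is worth as much as a labeled one, up to logarithmic factors.

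That unlabeled data can leave only a small ambiguity for the labels to resolve goes back to Castelli and Cover (1995), for mixtures. That wave fields have a number of degrees of freedom governed by surface area is classical (Bucci and Franceschetti, 1989), and Chardon et al. (2014) study their reconstruction from samples at known locations. The closest uniqueness results are due to Bal and Uhlmann (2013), who recover an elliptic operator up to gauge from $d(d+3)/2$ suitable solutions given as functions of position, and to Lassas et al. (2020), who identify a manifold from its harmonic functions. Here we may see only $d+1$ nonlinear functions of the solutions, at finitely many unknown positions.

Section 2 describes the model and the estimator. Section 3 contains the statistical analysis, and Section 4 proves the rigidity theorem on which it rests. Section 5 applies the results to Rayleigh fading.

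## 2 Semi-supervised learning with wave fields

Let $d\ge3$. Choose the unit of length so that the wavenumber is one, and put $L=\Delta+1$. A *field* is a map $u$ from an open subset of $\mathbb R^d$ to $\mathbb R^D$ with $Lu=0$. By reciprocity, the real and imaginary parts of the narrowband channels from a device at $y$ to $p$ fixed antennas form a field with $D=2p$, away from obstacles and from these antennas.

The fingerprint at $y$ is $F_u(y)=\Phi(u(y))$. Here $\Phi=P/Q$ is a known rational map, with $P$ a vector of real polynomials and $Q$ a real polynomial. Its *rank* is the maximal rank of $d\Phi$. We assume that the rank exceeds $d$. For $d=3$, examples are:

- the complex channel itself, with $p\ge2$;
- the received signal strengths, with $p\ge4$;
- the orthogonal projector onto the complex channel vector, with $p\ge3$. This is the rank-one version of the subspace fingerprint used by Moscovich et al., and it is unaffected by unknown transmit power and phase.

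Locations $y_1,\dots,y_N$ are drawn independently from a measure $\mu$ on a venue $\Omega\subset\mathbb R^d$. Write $F=F_u$. We observe fingerprints $x_1,\dots,x_N$ with $|x_i-F(y_i)|\le\eta$, and labels
$$Y_i=y_i+\sigma W_i,\qquad i\le n<N.$$
The $W_i$ are independent standard Gaussian vectors, independent of all $(y_j,x_j)$. None of $u,\Omega,\mu$ is known.

Given parameters $K,\rho,q$, call a layout $z_1,\dots,z_N\in\mathbb R^d$ *admissible* if both of the following hold.

- The graph joining points at distance at most $\rho$ is connected, and each vertex has at least $Nq/2$ neighbors, counting itself.
- Some field $v$ on $\bigcup_iB(z_i,100\rho)$ satisfies $|v|\le K$, $|Q(v)|\ge1/K$, and $|F_v(z_i)-x_i|\le\eta$ for all $i$.

The estimator has three steps.

1. Without using labels, choose an admissible layout. If there is none, set every $z_i=0$.
2. Find a rigid motion $\hat R$, with reflections allowed, that minimizes $\sum_{i\le n}|\hat Rz_i-Y_i|^2$.
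3. Output $\hat y_i=\hat Rz_i$.

A new fingerprint is handled by adding it to the unlabeled sample. Admissibility is a closed condition, and admissible layouts with $z_1=0$ lie in a fixed compact set, so the choices can be made measurably.

## 3 Statistical analysis under the wave assumption

### 3.1 Notation and prerequisites

The positive constants $C,c$ depend only on $d$, $\Phi$ and the exponent $\kappa$ below, and may change from line to line. We write $A\lesssim B$ for $A\le K^CB$.

Call $\partial^\alpha u(y)$ a *free derivative* if $\alpha_d\le1$. The equation $Lu=0$ expresses all other derivatives through the free ones. In a formal power series solution, the free derivatives at the origin are arbitrary. For a polynomial $\Theta$ in the free derivatives, $\Theta_u(y)$ denotes its value on $u$ at $y$.

The following result is proved in Section 4.

**Theorem 1.** *There are an integer $r$ and a nonzero polynomial $\Theta$ in the free derivatives of order at most $r$, depending only on $d$ and $\Phi$, with the following property. Let $u,v$ be fields near $y,z$, let $\psi$ be smooth with $\psi(z)=y$, and put*
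$$E=P(v)\,Q(u\circ\psi)-P(u\circ\psi)\,Q(v).$$
*If $u,v,D\psi$ and their derivatives up to order $r$ are bounded by $M\ge2$ at these points, then*
$$|\Theta_u(y)|\,\Big(|Q(v)|\,|\det D\psi|\,\|D\psi^{\top}D\psi-I\|_F^2\Big)^r(z)\le M^C\max_{|\alpha|\le r}|\partial^\alpha E(z)|.\tag{1}$$
*In particular, if $\Theta_u(y)\ne0$, $Q(v(z))\ne0$, and $\psi$ is a local diffeomorphism with $F_v=F_u\circ\psi$, then $\psi$ is a rigid motion near $z$.*

**Remark 1.** The rank condition is necessary. If the rank is at most $d$, a generic $F_u$ is locally a submersion onto the image of $\Phi$. Choose a field with $v(z)=u(y)$ and $Dv(z)=2Du(y)$. The submersion theorem gives $\psi$ with $F_v=F_u\circ\psi$ and $D\psi(z)=2I$.

Order the coordinates so that the leading $(d+1)\times(d+1)$ minor of $d\Phi$ is not identically zero. Let $\pi$ select the first $d$ components of a fingerprint. Theorem 1 remains true when $\Theta$ is multiplied by a nonzero polynomial. We therefore assume that $\Theta$ is divisible by the numerators of this minor and of $\det D(\pi F_u)$.

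Let $K\ge3$, $\rho\in[1/K,K]$, $q\in[1/K,1]$, $\eta\in[0,1]$, $\kappa\in(0,1]$ and $\beta\ge1$. Let $\Omega$ be compact and connected, with open $100\rho$-neighborhood $\Omega^+$. Call $y\in\Omega$ *$t$-good* if
$$|\Theta_u(y)|\ge t\quad\text{and}\quad|F(y')-F(y)|\ge t|y'-y|\ \text{ for all }y'\in\Omega^+.$$
Our assumptions are as follows.

- **(A1)** $u$ is a field on $\Omega^+$ with $|u|\le K$ and $|Q(u)|\ge1/K$.
- **(A2)** $\mu$ has a density bounded by $K$, and $\mu(B(y,\rho/8))\ge q$ for all $y\in\Omega$.
- **(A3)** $\mu\{y:\ y\text{ is not }t\text{-good}\}\le Kt^\kappa$ for all $t\in(0,1]$.
- **(A4)** $\mu\{|\ell|\le t\|\ell\|_{L^2(\mu)}\}\le\beta t$ for every nonzero affine function $\ell$ and every $t>0$.

Assumption (A3) takes the place of the usual branch separation condition. It allows the fingerprint manifold to have singular points and to cross itself. Section 5 verifies all four assumptions for random fields.

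We use two standard results.

**Fact A** (Vapnik–Chervonenkis; Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets cuts out at most $\mathcal N$ subsets from any $2N$ points. Let $\mathbb P_N$ be the empirical measure of $N$ independent draws from $\mathbb P$. With probability at least $1-\gamma$, every set $A$ in the class satisfies
$$\mathbb P_NA-\mathbb PA\le2\sqrt{\mathbb P_NA\,\log(4\mathcal N/\gamma)/N}.$$

**Fact B** (Basu et al., 2006, Theorem 5.16 applied $d$ times, and Theorem 7.30). Let $Z\subset\mathbb R^\ell$ be the projection of a subset of $\mathbb R^{\ell+d}$ defined by three polynomial inequalities of degree at most $j\ge2$. There are at most $j^C$ polynomials of degree at most $j^C$ such that membership in $Z$ is constant on each connected component of each of their sign conditions. The sign conditions of any $s$ polynomials of degree at most $j$ on $\mathbb R^\ell$ have at most $(Csj)^\ell$ components in total. The constants do not depend on $\ell$.

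### 3.2 Main result

**Theorem 2.** *Assume (A1)–(A3), and put*
$$k=\Big(\frac{Nq}{\log N}\Big)^{1/(d-1)},\qquad\delta=K^Ce^{C\rho}\big(\eta+e^{-k}\big)^{c/\log^2K}.$$
*The layout found without labels satisfies*
$$\mathbb E\min_{R\ \mathrm{rigid}}\frac1N\sum_{i=1}^N|Rz_i-y_i|^2\le\delta.\tag{2}$$
*If also (A4) holds and $n\ge3(d+1)$, then at every unlabeled point*
$$\mathbb E|\hat y_i-y_i|^2\le C\beta^2\Big(\frac{\sigma^2}{n}+\delta\Big).\tag{3}$$
*Conversely, whenever the class defined by (A1)–(A4) is nonempty, every estimator has worst-case risk at least $d\sigma^2/n$ over it.*

*Proof.* A maximal $\rho/4$-separated subset of $\Omega$ has at most $1/q$ points, so $\operatorname{diam}\Omega\le\rho/q$. Along a shortest path in an admissible layout, the neighborhoods of every third vertex are disjoint. Hence the graph has diameter at most $6/q$. Since $\hat R$ sends the mean of $z_1,\dots,z_n$ to the mean label, we always have
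$$|\hat y_i-y_i|\le7\rho/q+\sigma|\bar W|,\qquad\bar W=\frac1n\sum_{j\le n}W_j.\tag{4}$$

Let $\varepsilon$ and $\varepsilon'$ be as in Lemmas 1 and 2 below. We may assume that $\varepsilon\le\exp(-C\log^2K)$ and $\varepsilon'\le1$. Otherwise (2) and (3) follow from the bounds just given, after enlarging the constant in $\delta$.

*The layout.* On the event $\mathcal E$ of Lemma 1, apply Lemma 2 at each $z_i$ to obtain a rigid motion $R_i$. If $i$ and $j$ are adjacent, then
$$|F(R_iz)-F(R_jz)|\le2\varepsilon'\quad\text{on }B(z_i,2\rho).$$
Thus $|R_iz-R_jz|\lesssim\varepsilon'$ whenever $R_iz$ is $t_0$-good. By Lemma 2, such $z$ fill a subset of this ball of volume at least $K^{-C}$. Such a set cannot lie in a slab thinner than some $K^{-C}$. So the affine map $R_i-R_j$ has linear part $\lesssim\varepsilon'$, and it is $\lesssim\varepsilon'$ on the whole layout. Summing along paths gives $|R_iz_i-R_1z_i|\lesssim\varepsilon'$ for all $i$.

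Also, $|F(y_i)-F(R_iz_i)|\le2\eta+\varepsilon'\le2\varepsilon'$. If $y_i$ is $\sqrt{\varepsilon'}$-good, it follows that $|R_iz_i-y_i|\le2\sqrt{\varepsilon'}$.

Take $R=R_1$ on $\mathcal E$. Off $\mathcal E$, let $R$ translate $z_1$ to $y_1$. In all cases
$$|Rz_i-y_i|\le e_i:=K^C\Big(\sqrt{\varepsilon'}+\mathbf 1\{\mathcal E\text{ fails, or }y_i\text{ is not }\sqrt{\varepsilon'}\text{-good}\}\Big).$$
By (A3) and Lemma 1, $\mathbb Ee_i^2\le\delta_0$, where $\delta_0$ has the same form as $\delta$. This proves (2).

*The labels.* We may assume $\delta_0\le1$. Condition on all $(y_j,x_j)$. Put $y_j'=Rz_j$ and $A=\hat RR^{-1}-\mathrm{id}$, which is affine and $2$-Lipschitz. Let $\Pi$ be the orthogonal projection of $\mathbb R^{nd}$ onto the values of affine maps at $y_1',\dots,y_n'$. Its rank is at most $d(d+1)$. Comparing $\hat R$ with $R$ in step 2 gives
$$\|(A y_j')_{j\le n}\|\le2\|\Pi(Y_j-y_j')_{j\le n}\|,$$
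and therefore
$$\|(Ay_j)_{j\le n}\|\le2\sigma\|\Pi W\|+4\|(e_j)_{j\le n}\|.$$

Define the leverage $h=\sup_\ell\ell(y_i)^2/\sum_{j\le n}\ell(y_j)^2$, where $\ell$ ranges over nonzero affine functions. Since $|\hat y_i-y_i|\le|Ay_i|+3e_i$, the conditional risk is at most
$$Ch\Big(\sigma^2+\sum_{j\le n}e_j^2\Big)+Ce_i^2.$$
Lemma A.2 gives $\mathbb Eh\le C\beta^2/n$. We use the last display when $nh\le\delta_0^{-1/2}$, and (4) on the complement, which has probability at most $C\beta^2\sqrt{\delta_0}$. The risk is then at most $C\beta^2(\sigma^2/n+K^C\sqrt{\delta_0})$, which proves (3).

*The lower bound.* Translating $(u,\Omega,\mu)$ by any $\theta\in\mathbb R^d$ preserves both the assumptions and the law of the fingerprints. Even if the untranslated locations are revealed, it remains to estimate $\theta$ from $n$ draws of $\mathcal N(\theta,\sigma^2I)$. That problem has minimax risk $d\sigma^2/n$. ∎

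**Remark 2.** For a fixed environment and exact fingerprints, $\delta$ decays like $\exp(-c'(N/\log N)^{1/(d-1)})$. Thus (3) has the same form as the bound of Moscovich et al., with $\sigma^2/n$ in place of $n^{-2/(2+d)}$. The sample size needed depends only polylogarithmically on the condition number $K$.

**Remark 3.** The result is statistical. We do not give an efficient algorithm for step 1, and $\Theta$ and the constants are not explicit. The locations must also fill a $d$-dimensional region, so a device confined to a plane is not covered.

It remains to prove the two lemmas. The first says that a piece of a field cannot fit many samples by accident.

**Lemma 1.** *Let $k'=\lfloor ck\rfloor$ and $\varepsilon=4\eta+K^Ce^{C\rho}e^{-k'}$, and suppose $\varepsilon\le\exp(-C\log^2K)$. There is an event $\mathcal E$ of probability at least $1-5Ke^{-Nq/64}$ on which an admissible layout exists, and every admissible layout, with its field $v$, satisfies*
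$$\mu\big\{y:\ \operatorname{dist}\big(F(y),F_v(\bar B(b,\rho))\big)\le\varepsilon\big\}\ge q/4\tag{5}$$
*for each $b\in\{z_1,\dots,z_N\}$.*

*Proof.* Take a maximal $\rho/4$-separated subset of $\Omega$. By Chernoff's bound, except with probability $q^{-1}e^{-Nq/8}$, the $\rho/8$-ball around each of its points contains at least $Nq/2$ samples. Since $\Omega$ is connected, the true locations are then admissible, with $v=u$.

Let $\mathcal T$ be the space of Taylor polynomials of degree $k'$ of fields at the origin. Counting free derivatives gives $\dim\mathcal T\le Ck'^{\,d-1}$. For $w\in\mathcal T$, let $A_w$ be the set of $x$ for which some $z$ satisfies
$$|z|^2\le\rho^2,\qquad Q(w(z))^2\ge(2K)^{-2},\qquad|P(w(z))-xQ(w(z))|^2\le(3\varepsilon/4)^2Q(w(z))^2.$$
Apply Fact B to the sets $\{w:x\in A_w\}$, for $2N$ values of $x$. It gives $\log\mathcal N\le Ck'^{\,d-1}\log N\le Nq/64$ when $c$ is small. Now apply Fact A to the exact fingerprints $F(y_j)$. Except with probability $4e^{-Nq/64}$, every $A_w$ of empirical measure at least $q/2$ has probability at least $q/4$.

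Let $w$ be the Taylor polynomial of $v(b+\cdot)$. By Lemma A.1(i), it approximates $v(b+\cdot)$ on $\bar B(0,\rho)$ to within $CKe^{C\rho}e^{-k'}$. Hence $|Q(w)|\ge1/(2K)$ and $|\Phi(w)-F_v(b+\cdot)|\le\varepsilon/4$ there. Each neighbor $z_j$ of $b$ has $|F_v(z_j)-F(y_j)|\le2\eta\le\varepsilon/2$, so $F(y_j)\in A_w$. Thus $A_w$ has probability at least $q/4$, and (5) follows. ∎

The second lemma shows that a field satisfying (5) reproduces a rigid copy of part of the true fingerprint map.

**Lemma 2.** *Let $v$ be a field on $B(b,100\rho)$ with $|v|\le K$ and $|Q(v)|\ge1/K$. Suppose (5) holds with $\varepsilon\le\exp(-C\log^2K)$. Put $t_0=(8K^2)^{-1/\kappa}$. There is a rigid motion $R$ with $R(B(b,3\rho))\subset\Omega^+$ and*
$$|F_v-F\circ R|\le\varepsilon':=K^Ce^{C\rho}\varepsilon^{c/\log^2K}\quad\text{on }B(b,3\rho).$$
*Moreover, the $t_0$-good points in $R(B(b,2\rho))$ have volume at least $K^{-C}$.*

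*Proof.* We write $\varepsilon_1$ for any quantity of the form $K^C\varepsilon^{c/\log K}$. The hypothesis on $\varepsilon$ makes it smaller than any required fixed power of $1/K$.

*A local correspondence.* By (A2), (A3) and (5), the $t_0$-good points of the set in (5) have volume at least $K^{-C}$. For each such $y$, choose $z(y)\in\bar B(b,\rho)$ with $|F(y)-F_v(z(y))|\le\varepsilon$.

Let $\tau=K^{-C_1}$ with $C_1$ large. Partition the ranges of $y$ and $z(y)$ into cubes of diameter less than $\tau$. This yields a set $U$ of such points, of outer volume at least $K^{-C}$, on which both $y$ and $z(y)$ vary by less than $\tau$. Fix $y_0\in U$ and put $z_0=z(y_0)$.

By Lemma A.1(i), $F$ and $F_v$ are holomorphic and $\lesssim1$ on complex balls of radius $K^{-C}$ around $y_0$ and $z_0$. Since $y_0$ is good, $|\det D(\pi F)(y_0)|\ge K^{-C}$. These constants do not depend on $C_1$. For $C_1$ large, the inverse function theorem therefore defines
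$$\psi=(\pi F)^{-1}\circ\pi F_v,\qquad H=F_v-F\circ\psi$$
on the complex ball of radius $16\tau$ around $z_0$. Both are holomorphic and real at real points. On the ball of radius $8\tau$, the map $H$ and all derivatives of $H$ and $\psi$ of fixed order are $\lesssim1$. We can also ensure that $|\Theta_u\circ\psi|\ge t_0/2$ on $B(z_0,2\tau)$. For $y\in U$,
$$|\psi(z(y))-y|\lesssim\varepsilon,\qquad|H(z(y))|\lesssim\varepsilon.\tag{6}$$

*The mismatch is small on a ball.* Take a maximal $K^{C_2}\varepsilon$-separated subset of $U$. It has at least $K^{-C}\varepsilon^{-d}$ points. For $C_2$ large, (6) shows that the corresponding points $z(y)$ are $3\varepsilon$-separated. The $\varepsilon$-balls around them have total volume at least $K^{-C}$, and $|H|\lesssim\varepsilon$ on them. By Lemma A.1(ii), $H$ and its derivatives up to order $r$ are at most $\varepsilon_1$ on $B(z_0,2\tau)$.

Since $E=Q(v)Q(u\circ\psi)H$, inequality (1) gives
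$$|\det D\psi|\,\|D\psi^\top D\psi-I\|_F^2\le\varepsilon_1\quad\text{on }B(z_0,2\tau).$$
The two factors cannot both be small. By connectedness, one of them is at most $\varepsilon_1$ throughout the ball.

*The determinant is not small.* Suppose it is at most $\varepsilon_1$, and put $s=\varepsilon_1^{1/d}$. We may assume $\varepsilon\le s^2$ and $s\le\tau$. The least singular value of $D\psi$ is at most $s$. Cover $B(z_0,\tau)$ by $Cs^{-d}$ balls of radius $s$ centered in it. The $K^C\varepsilon$-neighborhood of the image of each ball lies in a box with one side $\lesssim s^2$ and the other sides $\lesssim s$. By (6) these boxes cover $U$. Their total volume is $\lesssim s$, a contradiction.

*Propagation.* We conclude that $g=D\psi^\top D\psi$ is within $\varepsilon_1$ of $I$. By interpolation, its first derivatives are at most $\varepsilon_1$. The identity
$$2\,\partial_i\psi\cdot\partial_j\partial_l\psi=\partial_jg_{il}+\partial_lg_{ij}-\partial_ig_{jl}$$
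then bounds the second derivatives of $\psi$ by $\varepsilon_1$. Hence $|\psi-R|\le\varepsilon_1$ on $B(z_0,\tau)$ for a rigid motion $R$ with $Rz_0=y_0$.

The map $P(v)Q(u\circ R)-P(u\circ R)Q(v)$ is thus at most $\varepsilon_1$ on $B(z_0,\tau)$. By Lemma A.1(i), it is holomorphic and bounded by $K^Ce^{C\rho}$ on the complex ball of radius $16\rho$ around $z_0$. Lemma A.1(ii) bounds it by $K^Ce^{C\rho}\varepsilon_1^{c/\log K}$ on $B(z_0,4\rho)\supset B(b,3\rho)$. Dividing by $Q(v)Q(u\circ R)$ gives the estimate. Finally, $R(B(b,3\rho))\subset B(y_0,4\rho)\subset\Omega^+$ and $U\subset B(y_0,\tau)\subset R(B(b,2\rho))$. ∎

## 4 Rigidity of generic wave fields

We first prove an exact statement for formal power series, and then deduce (1) from it. The idea that a generic configuration passes all its infinitesimal deformations to any configuration with the same measurements is borrowed from Connelly (2005). We implement it with derivations, in the manner of Ax (1971).

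**Proposition 1.** *Let $\Bbbk\supset\mathbb R$ be an algebraically closed field. Let $u,v\in\Bbbk[[y]]^D$ satisfy $Lu=Lv=0$ and $Q(v(0))\ne0$. Suppose the free derivatives of $u$ at $0$ are algebraically independent over $\mathbb R$. If $\phi$ is an invertible formal map with $\phi(0)=0$ and $\Phi(u)=\Phi(v)\circ\phi$, then $D\phi(0)^\top D\phi(0)=I$.*

In this section $\ker L$ is the space of formal scalar solutions, and dot products are bilinear. A vector $\xi\in\Bbbk^d$ is *null* if $\xi\ne0$ and $\xi\cdot\xi=0$. Since $d\ge3$, the polynomial $\xi\cdot\xi$ is irreducible. We need a counting lemma.

**Lemma 3.** *Fix $e\in\{0,1\}$. For pairs $(\zeta,h)\in\Bbbk[[y]]^D\times(\ker L)^D$, give $\partial^\alpha\zeta$ weight $|\alpha|$ and $\partial^\alpha h$ weight $|\alpha|+e$. Let $\mathcal S$ be a linear space of pairs whose second components fill a subspace of finite codimension in $(\ker L)^D$. Suppose that on $\mathcal S$:*

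- *$\Delta\zeta$ equals a fixed linear differential expression of weight at most one;*
- *a family of linear differential equations holds, whose parts of top weight have symbols $(p_j(\xi),q_j(\xi))$ at $y=0$.*

*All coefficients are in $\Bbbk[[y]]$. Then for every null $\xi$, the equations $p_j(\xi)\zeta_0+q_j(\xi)h_0=0$ have a solution space of dimension at least $D$ in $\Bbbk^{2D}$.*

*Proof.* Let $\mathcal R=\Bbbk[\xi]/(\xi\cdot\xi)$. This is a graded domain with $\dim\mathcal R_i\sim c\,i^{d-2}$. Let $\varrho$ be the rank of the symbol rows over its fraction field.

Filter $\mathcal S$ by $\min(\operatorname{ord}\zeta,\operatorname{ord}h+e)$. At level $i$, the leading homogeneous parts $(\zeta_i,h_{i-e})$ are harmonic and satisfy $p_j(\partial)\zeta_i+q_j(\partial)h_{i-e}=0$. The space of all such homogeneous pairs is dual to the degree $i$ part of $\mathcal R^D\oplus\mathcal R(-e)^D$ modulo the rows. Its dimension is therefore $(2D-\varrho+o(1))\dim\mathcal R_i$.

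On the other hand, levels $0,\dots,i$ have total dimension at least that of the space of $(i-e)$-jets of the second components. This is $D\sum_{l\le i-e}\dim\mathcal R_l-O(1)$. Hence $\varrho\le D$. The rank at any null vector is at most $\varrho$. ∎

*Proof of Proposition 1.* Keep only the first $d+1$ components of $\Phi$. After a real linear change of coordinates in $\mathbb R^D$, discard the directions along which $\Phi$ is constant. The columns of $d\Phi$ are then linearly independent over the constants, and $d\Phi(u(0))$ has rank $d+1$.

Let $\mathfrak d$ be an $\mathbb R$-linear derivation of $\Bbbk$, acting on series coefficient by coefficient. It commutes with $L$ and obeys the chain rule. In characteristic zero, a derivation can be prescribed arbitrarily on algebraically independent elements. This gives:

(∗) Every $h\in(\ker L)^D$ equals $\mathfrak du$ for some $\mathfrak d$. If $\mathfrak d$ is required to vanish on finitely many given elements of $\Bbbk$, the attainable $h$ still form a subspace of finite codimension.

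*Step 1: $\phi$ is conformal.* Let $\mathbb K$ be the fraction field of $\Bbbk[[y]]$, and let $\mathcal D$ be the ring of differential operators over $\mathbb K$. Define $L'$ by $L'(w\circ\phi)=(Lw)\circ\phi$. Its principal symbol is $\mathfrak q(\xi)=\xi^\top(D\phi^\top D\phi)^{-1}\xi$. Applying $\mathfrak d$ to $F=\Phi(u)=\Phi(v)\circ\phi$ gives
$$d\Phi(u)\,\mathfrak du=d\Phi(v\circ\phi)\,\big((\mathfrak dv)\circ\phi\big)+DF\,(D\phi)^{-1}\mathfrak d\phi.\tag{7}$$

The matrix $DF$ has $d+1$ rows and $d$ columns, so $\nu DF=0$ for some nonzero row $\nu$ over $\mathbb K$. Some entry $a_0$ of $\nu\,d\Phi(u)$ is nonzero. Multiplying (7) by $\nu$ and using (∗), we find fixed $b_1,\dots,b_D\in\mathbb K$ with
$$a_0\ker L\subset\sum_ib_i\ker L'.\tag{8}$$

We construct an operator that kills the right side, by the standard argument on good filtrations (Björk, 1979). Filter $(\mathcal D/\mathcal DL')^D$ by order, and let $\mathbf b=(b_1,\dots,b_D)$. The associated graded module is finitely generated over $\mathbb K[\xi]$. So is the graded submodule induced by $\mathcal D\mathbf b$. Lifting its generators and inducting on the level, we find $j_0$ such that each element of $\mathcal D\mathbf b$ of level $j$ equals $A\mathbf b$ with $\operatorname{ord}A\le j+j_0$.

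Since $L'A\equiv[L',A]$ modulo $\mathcal DL'$, left multiplication by $L'$ raises the level by at most one. Thus $L'^j\mathbf b=A_j\mathbf b$ with $\operatorname{ord}A_j\le j+j_0$. For $j>j_0$, the operator $A=L'^j-A_j$ has principal symbol $\mathfrak q^j$ and kills the right side of (8). So $A\circ a_0$ kills $\ker L$.

Write $A\circ a_0=A'L+\sum_{\alpha_d\le1}r_\alpha\partial^\alpha$. Apply this to the solutions that have one free derivative equal to $1$ at the origin and all others zero. This gives a finite linear system for the $r_\alpha$ whose matrix is the identity at the origin. Hence all $r_\alpha$ vanish, and $\xi\cdot\xi$ divides $\mathfrak q^j$. It follows that
$$D\phi^\top D\phi=\lambda I$$
for a unit $\lambda\in\Bbbk[[y]]$.

We use two classical facts about conformal maps in dimension $d\ge3$. Their proofs involve only differentiation, so they hold for formal series.

- By Liouville's theorem, $\lambda^{-1/2}$ is a polynomial of degree at most two. Since $\partial_i\partial_j\phi=\sum_l\Gamma_{ij}^l\partial_l\phi$, with the Christoffel symbols of $\lambda I$, all coefficients of $\phi$ lie in a finitely generated field.
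- The function $\chi=\lambda^{(d-2)/4}$ is harmonic, because $\lambda I$ has zero scalar curvature. This gives Kelvin's formula $\Delta(\chi\,(w\circ\phi))=\lambda\chi\,((\Delta w)\circ\phi)$.

Put $a=d\Phi(u)$ and $b=\chi^{-1}d\Phi(v\circ\phi)$, and use in (7) only derivations with $\mathfrak d\phi=0$. By (∗), for every $h$ in a subspace of finite codimension in $(\ker L)^D$ there is $w$ with
$$ah=bw,\qquad(\Delta+\lambda)w=0.\tag{9}$$

*Step 2: the columns of $a$ are independent along every null line.* Let $\xi$ be null and $\gamma(t)=u(t\xi)$. Suppose $a(t\xi)h_0\equiv0$ for some nonzero $h_0\in\Bbbk^D$. Then a nonzero polynomial $G$ over $\Bbbk$ vanishes on $\gamma$. Choose $G$ of least degree, so that $\nabla G(\gamma)\ne0$. Derivations that vanish on $\xi$ and on the coefficients of $G$ give
$$\nabla G(\gamma(t))\cdot h(t\xi)=0$$
for all $h$ in a subspace of finite codimension.

However, restriction to the line maps $\ker L$ onto $\Bbbk[[t]]$. Indeed, take a null $\xi'$ with $\xi'\cdot\xi\ne0$. Each $(\xi'\cdot y)^i$ is harmonic, and hence is the leading term of a formal solution. The displayed equation therefore has infinite codimension, a contradiction.

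Write $T=2\xi\cdot\nabla_y$. We have shown that the matrices $T^ja(0)$, $j\ge0$, have no common null vector.

*Step 3: $b=a\Lambda$ for a constant matrix $\Lambda$.* Apply $\Delta^j$ to $ah-bw=0$, substituting $\Delta h=-h$ and $\Delta w=-\lambda w$ at each stage. The result has order $j$, with symbol $T^ja$ on $h$ and $-T^jb$ on $w$. By Lemma 3 with $e=0$, the equations
$$T^ja(0)h_0=T^jb(0)w_0,\qquad j\ge0,$$
have a solution space of dimension at least $D$. By Step 2, $w_0$ determines $h_0$. So there is a unique matrix $\Lambda(\xi)$ with $T^jb(0)=T^ja(0)\Lambda(\xi)$ for all $j$.

This matrix is homogeneous of degree zero in $\xi$. By Cramer's rule it is regular at every null vector. A regular function on an irreducible projective variety is constant, so $\Lambda$ does not depend on $\xi$.

We now move the base point. Over the algebraic closure of the fraction field of $\Bbbk[[y']]$, consider the series $u(y'+y)$, $v(\phi(y')+y)$ and $\phi(y'+y)-\phi(y')$ in $y$. They satisfy the hypotheses of the proposition, as algebraic independence follows by setting $y'=0$. The preceding argument thus gives a matrix $\Lambda$, independent of $\xi$, such that $T^jb=(T^ja)\Lambda$ holds as an identity of series. By Step 2 and Cramer's rule, its entries are power series.

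Applying $T$ to this identity gives $(T^ja)(T\Lambda)=0$ for all $j$, so $T\Lambda=0$. Null vectors span $\Bbbk^d$, and hence $\Lambda$ is constant.

*Step 4: $\lambda(0)=1$.* Put $\zeta=h-\Lambda w$. By (9),
$$a\zeta=0,\qquad\Delta\zeta=-\lambda\zeta+(\lambda-1)h.$$
Apply $\Delta^j$ to the first equation, and use the weights of Lemma 3 with $e=1$. The result has weight $j$, and its symbols satisfy
$$p_0=a,\quad q_0=0,\qquad p_{j+1}=Tp_j,\quad q_{j+1}=Tq_j+(\lambda-1)p_j.$$

Fix a null $\xi$. On the line $y=2t\xi$, define $g$ by $g(0)=0$ and $g'=\lambda-1$. By induction, the $j$th derivative in $t$ of $a(\zeta_0+gh_0)$ is $p_j(\zeta_0+gh_0)+q_jh_0$. Lemma 3 therefore gives a space of dimension at least $D$ of pairs $(\zeta_0,h_0)$ with $a(\zeta_0+gh_0)=0$ along the line.

By Step 2, $h_0$ determines $\zeta_0$. So this space is the graph $\zeta_0=-\Lambda'h_0$ of a matrix $\Lambda'$. For an eigenvector $h_0$ with eigenvalue $\theta$, we obtain $(g-\theta)\,ah_0=0$. By Step 2 again, $g$ is constant. Hence $\lambda(0)=1$. ∎

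*Proof of Theorem 1.* Translate $y$ and $z$ to the origin. Let $\mathcal A$ be the real polynomial ring in the free derivatives of $u$ and $v$ and the derivatives of $\psi$ of positive order. Let $\mathcal I$ be the ideal generated by the components of all $\partial^\alpha E(0)$. Let $G\in\mathcal A$ be the product of $Q(v(0))$, $\det D\psi(0)$, and the sum of the squared entries of $D\psi(0)^\top D\psi(0)-I$.

Consider the multiplicative set of all $\Theta G^j$, where $j\ge0$ and $\Theta$ is a nonzero polynomial in the free derivatives of $u$. If it were disjoint from $\mathcal I$, it would be disjoint from some prime ideal $\mathfrak p\supset\mathcal I$. Over the algebraic closure of the fraction field of $\mathcal A/\mathfrak p$, we would then have $E=0$, $G\ne0$, and algebraically independent free derivatives of $u$. This contradicts Proposition 1 with $\phi=\psi^{-1}$.

Hence there is a finite identity $\Theta G^j=\sum_\alpha A_\alpha\cdot\partial^\alpha E(0)$ with polynomial coefficients $A_\alpha$. Choose $r$ larger than $j$ and than every order of differentiation that occurs. Multiplying by $G^{r-j}$ and evaluating gives (1). The last assertion follows because a smooth map with orthogonal derivative is locally a rigid motion. ∎

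## 5 Application to localization under Rayleigh fading

The standard model of rich scattering (Clarke, 1968; Berry, 1977) takes the components of $u$ to be independent centered Gaussian fields with covariance
$$J(y-y')=\int_{\mathbb S^{d-1}}\cos\big(\omega\cdot(y-y')\big)\,d\omega,$$
where $d\omega$ is the uniform probability measure.

Let $\mu$ be uniform on a box $\Omega$ with volume $V$, surface area $S$ and shortest side $w\ge1$, so that $S\asymp V/w$. Let $Q(u)=|u|^{2j}$ for some $j\ge0$, which covers the three examples of Section 2. In this section the risk is also averaged over $u$.

**Theorem 3.**

*(a) Let $\epsilon\in(0,1)$, $\rho\in[1,w]$ and $\mathcal L=\log(S/\epsilon)$. Suppose*
$$n\ge3(d+1),\qquad N\ge C\,\frac V\rho\,\mathcal L^{3d-2},\qquad\eta\le e^{-C\rho\mathcal L^3}.$$
*Then, with suitable $K$ and $q$, the estimator of Section 2 satisfies $\mathbb E|\hat y_N-y_N|^2\le C\sigma^2/n+\epsilon$. In particular, $N\ge CS\mathcal L^{3d-2}$ exact fingerprints suffice.*

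*(b) If $N\le cS/\log S$, every estimator of $y_N$ has risk at least $c\operatorname{diam}(\Omega)^2$. This holds even if it is given $y_1,\dots,y_{N-1}$ and $u(y_1),\dots,u(y_N)$ exactly.*

*Proof.* (a) Assumption (A2) holds with $q=c\rho^d/V$. Assumption (A4) is affine invariant and holds for the cube, so $\beta\le C$. By Lemma A.3 there is $K=(S/\epsilon)^C$ for which (A1) and (A3) fail with probability at most $\epsilon S^{-C'}$, where $C'$ is as large as we wish. By (4), this failure adds at most $\epsilon/2+C\sigma^2/n$ to the risk.

Otherwise Theorem 2 applies. The hypothesis on $N$ gives $k\ge C\rho\mathcal L^3$, with a constant as large as we wish. Since $\log K\asymp\mathcal L$, the second term of (3) is at most $\epsilon/2$.

(b) Fix $y_1,\dots,y_{N-1}$. In the Gaussian Hilbert space of $u_1$, let $\Pi$ be the projection onto the span of $u_1(y_1),\dots,u_1(y_{N-1})$. Put $\theta(y)=\|\Pi u_1(y)\|^2$ and $\Sigma=\int u_1(y)\otimes u_1(y)\,d\mu(y)$. Then
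$$\int\theta\,d\mu=\operatorname{tr}(\Pi\Sigma)\le\sqrt N\,\|\Sigma\|_{HS}=\Big(N\iint J(y-y')^2\,d\mu\,d\mu\Big)^{1/2}.$$
The standard Bessel estimate gives $J(y)^2\le C(1+|y|)^{1-d}$. Integrating first along the shortest side bounds the double integral by $Cw\log S/V\le C\log S/S$.

Given the first $N-1$ observations, $u(y)$ has law $\mathcal N(\bar u(y),(1-\theta(y))I)$, where $\mathbb E|\bar u(y)|^2=D\theta(y)$. This law is within total variation distance $C(|\bar u(y)|+\theta(y))$ of $\mathcal N(0,I)$. Hence the conditional law of $(y_N,u(y_N))$ is within expected distance $C(N\log S/S)^{1/4}$ of $\mu\otimes\mathcal N(0,I)$.

Under this product law, every estimator has risk at least $\operatorname{diam}(\Omega)^2/12$. Projecting the estimator onto $\Omega$ can only reduce its loss, and bounds that loss by $\operatorname{diam}(\Omega)^2$. The claim follows for small $c$. ∎

**Remark 4.** By (b), a supervised method needs order $S/\log S$ labels to localize on a scale finer than the venue. By (a), a semi-supervised method needs a number of labels that does not depend on the venue.

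**Remark 5.** The parameter $\rho$ trades precision for sample size. With $\rho=1$, it suffices to have polylogarithmically many samples per unit volume, each known to polylogarithmically many bits. The surface area bound uses $\rho=w$, and our proof then needs order $w\mathcal L^3$ bits. In a large cube this second regime has far less than one sample per unit volume, so the fields at neighboring samples are nearly uncorrelated.

## Appendix A: Auxiliary lemmas

Part (ii) of the first lemma is a form of propagation of smallness from measurable sets (Vessella, 1999). We include the proof to track the exponent.

**Lemma A.1.**

*(i) A field bounded by $K$ on $B(z_0,4s)$ extends holomorphically to the complex ball of radius $s$ around $z_0$, with bound $CKe^{4s}$.*

*(ii) Let $h$ be holomorphic and bounded by $1$ on the complex ball of radius $4s$ around a real point $z_0$. Suppose $|h|\le\varepsilon\le1$ on a subset of $B(z_0,s)$ of relative volume at least $\theta$, where $\theta\in(0,1/2]$. Then $s^{|\alpha|}|\partial^\alpha h|\le C_\alpha\varepsilon^{c/\log(1/\theta)}$ on $B(z_0,s)$.*

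*Proof.* Take $z_0=0$.

(i) If $v$ is the field, $e^tv(y)$ is harmonic and bounded by $Ke^{4s}$ in the ball of radius $4s$ in $\mathbb R^{d+1}$. For real $\zeta$ with $|\zeta|=4s$ and complex $z$ with $|z|\le s$, we have $\operatorname{Re}\,(z-\zeta)\cdot(z-\zeta)\ge7s^2$. The Poisson integral therefore gives the extension and the bound.

(ii) Fix $x\in B(0,s)$. By polar coordinates, some chord through $x$ meets the given set in length at least $c\theta s$. For any $j\ge1$, choose $j$ points of the set on this chord with consecutive gaps at least $c\theta s/j$. Their Lagrange basis polynomials have total absolute value at most $(C/\theta)^j$ at $x$.

Apply Hermite's remainder formula on the complex circle of radius $3.5s$ around the midpoint of the chord. It gives
$$|h(x)|\le(C/\theta)^j\varepsilon+C(4/5)^j.$$
Optimizing over $j$ proves the case $\alpha=0$. For derivatives, rescale to $s=1$ and combine Cauchy's estimates with the interpolation inequality $\|\partial^\alpha h\|_\infty\le C_\alpha\|h\|_\infty^{1/2}\|h\|_{C^{2|\alpha|}}^{1/2}$ on the real ball. ∎

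Sharper versions of the next bound appear in Mourtada (2022).

**Lemma A.2.** *Under (A4) and for $n\ge3(d+1)$, the leverage of an unlabeled point satisfies $\mathbb Eh\le C\beta^2/n$.*

*Proof.* Let $X_j$ be $(1,y_j)$, transformed linearly to have identity second moment. With $G=\sum_{j\le n}X_jX_j^\top$, we have $\mathbb Eh=\mathbb E\operatorname{tr}G^{-1}$.

For a block of $d+1$ vectors, the corresponding trace is the sum of the inverse squared distances from each vector to the span of the others. By (A4), it exceeds $t^{-2}$ with probability at most $C\beta t$. For a group of three blocks the probability is at most $(C\beta t)^3$, so the expected trace is at most $C\beta^2$.

Form $g=\lfloor n/(3d+3)\rfloor$ groups, with matrices $G_1,\dots,G_g$. By convexity, $\operatorname{tr}G^{-1}\le g^{-2}\sum_l\operatorname{tr}G_l^{-1}$. Taking expectations gives the claim. ∎

**Lemma A.3.** *In the setting of Section 5 there is $\kappa>0$, depending only on $d$ and $\Phi$, with the following property. For every $K_0\ge S$, assumptions (A1) and (A3) hold with $K=K_0^C$, with probability at least $1-S^C/K_0$.*

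*Proof.* The convex set $\Omega^+$ is covered by $S^C$ unit balls. By stationarity and Markov's inequality, $u$ and its derivatives up to order $r+2$ are bounded by $K_0$ on $\Omega^+$, except with probability $S^C/K_0$.

On this event, if $|u|<K_0^{-d-1}$ somewhere, then $|u|\le CK_0^{-d-1}$ at a point of a fixed $K_0^{-d-2}$-net. Since $D\ge d+1$, a union bound shows that this has probability at most $S^C/K_0$. Let $\mathcal B$ be the event that both bounds hold. It implies (A1).

Finitely many free derivatives at a point form a nondegenerate Gaussian vector, because a nonzero polynomial of degree at most one in $\omega_d$ cannot vanish on the sphere. The inequality of Carbery and Wright (2001) therefore gives
$$\mathbb P(|\Theta_u(y)|<\theta)\le C\theta^{1/\deg\Theta}.$$

Fix $y\in\Omega$ and $t\le K_0^{-C}$, and put $\theta=t^{1/(4d+8)}$. Suppose $\mathcal B$ holds and $|\Theta_u(y)|\ge\theta$. By our choice of the factors of $\Theta$, the least singular value of $DF(y)$ and the absolute value of the leading minor of $d\Phi(u(y))$ are both at least $\theta K_0^{-C}$. Taylor's theorem gives $|F(y')-F(y)|\ge t|y'-y|$ for $|y'-y|\le\theta^2$. So if $y$ is not $t$-good, then $|F(y')-F(y)|\le K_0^Ct$ for some $y'$ in a fixed $t$-net of $\Omega^+\setminus B(y,\theta^2)$. This net has at most $K_0^Ct^{-d}$ points.

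Fix such a $y'$. Condition on $u(y')$ and on all but the first $d+1$ coordinates of $u(y)$. These $d+1$ coordinates are independent Gaussians of variance $1-J(y-y')^2\ge c\theta^4$, so their joint density is at most $C\theta^{-2(d+1)}$.

Now consider the values of these coordinates at which the minor is at least $\theta K_0^{-C}$ in absolute value and the fingerprint is within $K_0^Ct$ of $F(y')$. Bézout's theorem bounds the number of nonsingular preimages of any point by $C$. By the area formula, these values have volume at most $K_0^Ct^{d+1}/\theta$. Summing over the net gives probability at most $K_0^Ct\,\theta^{-2d-3}\le K_0^C\sqrt t$.

We conclude that, for some $\kappa\in(0,1]$ and all $t\in(0,1]$,
$$\mathbb P(\mathcal B\text{ holds and }y\text{ is not }t\text{-good})\le K_0^Ct^{2\kappa}.$$
Integrate over $y$, apply Markov's inequality at level $Kt^\kappa/2$ for each $t=2^{-j}$, and sum over $j$. By monotonicity in $t$, the probability that $\mathcal B$ holds and (A3) fails is at most $K_0^C/K$. This is at most $1/K_0$ when $K$ is a large enough power of $K_0$. ∎
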